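# A Sharp Iteration Limit for Feature Screening by LASSO-Initiated Hard Thresholding

Claude

*Autonomous unpublished manuscript*

## Abstract

The sparse maximum likelihood estimator (SMLE) of Xu and Chen (2014) screens features by their joint likelihood and is approximated by iterative hard thresholding (IHT). Started from the LASSO, IHT is known to retain all relevant features for any fixed number of iterations. We determine how far this guarantee extends. Consider a normal linear model with unit error variance and $p$ standardized features, where $p$ grows faster than any power of the sample size $n$. Let $k\to\infty$ be the screening size, $d$ the smallest signal and $1/u\le 1/(4kn)$ the step length. Under restricted eigenvalue, signal and tuning conditions matching those of Xu and Chen, all relevant features survive the first $(1-\varepsilon)t_n$ iterations with probability tending to one, where $t_n=1.2277\ldots\times ud^2/(k\log p)$. The constant is exact. We construct designs meeting these conditions on which IHT discards a relevant feature by iteration $(1+\varepsilon)t_n$ and never takes it back, although the LASSO, marginal screening and the exact SMLE all succeed. We also find the order of the critical stopping tolerance.

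**Keywords:** Sure screening property; Hard thresholding; Early stopping; Restricted eigenvalue; Lower bound

## 1. INTRODUCTION

When candidate features vastly outnumber observations, an analysis usually begins by cutting them down to a short list. A feature discarded at this stage is lost to all later stages. Fan and Lv (2008) therefore ask that the list contain every relevant feature with probability tending to one, and establish this sure screening property for ranking by marginal correlation (SIS). To use joint effects, Xu and Chen (2014) maximize the likelihood over models of size $k$. They approximate the resulting SMLE by IHT (Blumensath and Davies (2009)), and the method is now available as software (Zang et al. (2025)).

Xu and Chen give two guarantees for the algorithm. By their Theorem 1, IHT increases the likelihood and converges. By their Theorem 3, under a restricted eigenvalue condition, the $t$-th iterate from a LASSO start screens surely for each fixed $t$. These results leave open whether $t$ may grow with $n$, and whether the limit of the algorithm screens surely.

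Related work suggests that further iterations can only help. Xiong (2014) establishes a "better fitting, better screening" rule and applies it to the same iteration. Jain et al. (2014) prove geometric convergence up to statistical error under restricted strong convexity. Guo et al. (2020) show that a fully corrective IHT screens surely after sufficiently many steps, given an identifiability margin. Each of these results assumes that no model of size $k$ that omits a relevant feature can come close to the true mean. The restricted eigenvalue condition, which is enough for the LASSO, does not ensure this.

In this paper we find the number of safe iterations in the normal linear model, including the constant, under the conditions in Section 2. Below this number, IHT screens surely on every admissible design. Just above it, there are admissible designs on which a relevant feature is lost permanently, even for signals of constant size. The failure belongs to the algorithm: on these designs both its starting value and the estimator it approximates retain all relevant features.

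Two ingredients have precedents. Tracking the squared distance to the true parameter is a standard device in early stopping, and we use it as Vaškevičius et al. (2020) do for unconstrained descent. The constant $\kappa$ below is the square of the classical noise amplification constant for linear gradient flow; see Boţ et al. (2018, Lemma 4.2). That constant comes from a spectral calculation, which is unavailable once thresholding changes the support. We show that it survives these changes and that IHT attains it under Gaussian noise. A different late failure, for unnormalized binary IHT with noiseless one-bit data, is given by Mazumdar and Mukherjee (2026).

Section 2 fixes the setting. Sections 3 and 4 give the guarantee and the matching example, and Section 5 treats the stopping tolerance. Section 6 concludes, and the Appendix contains all proofs.

## 2. MODEL SETTING AND THE IHT ALGORITHM

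Let $X$ be a fixed $n\times p$ matrix with rows $x_i^T$. The log-likelihood and score are

$$\ell_n(\beta)=\sum_{i=1}^n\{y_ix_i^T\beta-b(x_i^T\beta)\},\qquad S_n(\beta)=X^T\{y-b'(X\beta)\}.$$

Our main case is the *linear model* $y=X\beta^*+\xi$ with $\xi\sim N(0,I_n)$, where $b(z)=z^2/2$. We also consider the *logistic model*, where $b(z)=\log(1+e^z)$. Let $s^*$ be the support of $\beta^*$, and put $q=|s^*|$ and $d=\min_{j\in s^*}|\beta_j^*|$. Unmarked norms are Euclidean.

Let $H(\cdot\,;k)$ keep $k$ entries of largest absolute value, with ties broken arbitrarily. The LASSO-initiated IHT is

$$\beta^{(0)}\in\arg\max_\beta\{\ell_n(\beta)-n\lambda\|\beta\|_1\},\qquad \beta^{(t+1)}=H\big(\beta^{(t)}+u^{-1}S_n(\beta^{(t)});k\big). \tag{1}$$

Write $s^{(t)}$ for the support of $\beta^{(t)}$. The exact SMLE maximizes $\ell_n$ subject to $\|\beta\|_0\le k$. All quantities may vary with $n$, subject to the following conditions.

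**A1** $k\to\infty$, $\log p/\log n\to\infty$ and $q<k$.

**A2** $d=O(1)$, $\sqrt{(\log p)/n}=o(\lambda)$ and $k\lambda=o(d)$.

**A3** Each column of $X$ has squared norm $n$, and $\|\beta^{(0)}-\beta^*\|=o_p(d)$.

When $\log p\asymp n^m$, $d\asymp n^{-\tau_1}$ and $k\asymp n^{\tau_2}$, Condition A2 is the requirement on $\lambda$ in Theorem 3 of Xu and Chen (2014). It entails their inequality $\tau_1+\tau_2<(1-m)/2$. For a standardized linear model, the design conditions of that theorem read as follows.

**T3′** For some constant $\nu>0$, $\|X\delta\|^2\ge\nu n\|\delta_{s^*}\|^2$ whenever $\|\delta_{(s^*)^c}\|_1\le3\|\delta_{s^*}\|_1$.

**T4** The entries of $X$ are uniformly bounded.

With A2, these give $\|\beta^{(0)}-\beta^*\|_1\le16\lambda q/\nu$ with probability tending to one (Bickel et al. (2009); Xu and Chen (2014, Lemma 2)). Hence they imply A3. Xu and Chen also confine the natural parameters to a compact set, which bounds $b''$. We do not impose this, since $b''\le1$ in both of our models.

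Finally, let $\phi_n$ be the minimum of $\lambda_{\min}(X_s^TX_s/n)$ over $s\supset s^*$ with $|s|\le2k$. Their Condition T3, which is used for the exact SMLE but not assumed for IHT, says that $\phi_n$ is bounded away from zero.

## 3. SURE SCREENING UP TO THE ITERATION LIMIT

Define

$$\kappa=\max_{x>0}\frac{(1-e^{-x})^2}{x}=0.40726\ldots,\qquad t_n=\frac{u\,d^2}{2\kappa\,k\log p}. \tag{2}$$

The maximum is attained at $x_*=1.2564\ldots$, and we put $a_*=1-e^{-x_*}=0.7153\ldots$.

**Theorem 1.** *Assume A1–A3 and $u\ge4kn$, and fix $\varepsilon\in(0,1)$. Each of the following holds with probability tending to one.*

*(a) In the linear model, $s^*\subset s^{(t)}$ for all $1\le t\le(1-\varepsilon)t_n$.*

*(b) In the linear model, if $\phi_n nd^2/(k\log p)\to\infty$, then $s^*\subset s^{(t)}$ for all $t\ge1$.*

*(c) In the logistic model, $s^*\subset s^{(t)}$ for all $1\le t\le(1-\varepsilon)\kappa t_n$.*

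By A2, $t_n/k^2\to\infty$, so the guarantee reaches well beyond fixed $t$. The choice $u=\lambda_{\max}(X^TX)$ suggested by Xu and Chen is covered, because this eigenvalue is at least $p$. Part (b) is in the spirit of Xiong (2014) and Guo et al. (2020). We include it because the next section shows that its condition has the right order.

The proof of (a) balances two restrictions. Moving quickly uses up the likelihood that can be gained by fitting noise, which is about $k\log p$ in total. On the other hand, the score points only weakly away from $\beta^*$ when very little, or nearly all, of that gain has been collected. The second restriction alone gives $1/2$ in place of $\kappa$. A potential function combining the two gives $\kappa$.

## 4. FAILURE BEYOND THE LIMIT

**Theorem 2.** *Let $p,k,d,\lambda$ be any sequences satisfying A1 and A2, and fix $\varepsilon>0$. For all large $n$ there is a linear model with $s^*=\{1,\ldots,q\}$, $q<k$ and $\beta_j^*=d$ on $s^*$, whose design is deterministic and has the following properties. Its columns have squared norm $n$, its entries are bounded by 3, and it satisfies A3 and T3′ with $\nu=1/4$. Any $2k$ columns are linearly independent, and $\phi_n\ge c_\varepsilon k\log p/(nd^2)$ for a constant $c_\varepsilon>0$. With probability tending to one:*

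*(a) the support of $\beta^{(0)}$ is exactly $s^*$, and both SIS and the exact SMLE of size $k$ retain $s^*$;*

*(b) for every $u\ge kn$, we have $1\notin s^{(t)}$ for all $t\ge(1+\varepsilon)t_n$, and the limit of IHT omits feature 1.*

Thus the constant in Theorem 1(a) cannot be increased, and the divergence in Theorem 1(b) cannot be weakened to a positive lower bound. Theorem 3 of Xu and Chen does not extend to the limit provided by their Theorem 1, at any signal strength allowed by A2. They describe T3′ as more stringent than T3, but the example shows that T3′ does not imply T3.

The mechanism is as follows. The LASSO leaves a little signal in its residual. The first iteration therefore recruits irrelevant features that are weakly correlated with the relevant ones, and among these it picks the ones best aligned with the noise. Together the recruits nearly reproduce feature 1, so the likelihood rises slowly as weight passes to them. When the coefficient of feature 1 nears zero, an unrelated feature takes its place.

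If $kd^2\log n=O(1)$, the example can also be chosen with $\max_i|x_i^T\beta^*|$ bounded, so that the true natural parameters lie in a compact set.

## 5. THE STOPPING TOLERANCE

In practice, IHT is stopped at the first time $\hat t\ge1$ with $\|\beta^{(\hat t)}-\beta^{(\hat t-1)}\|<\mathrm{tol}$. The iteration limit translates into a critical tolerance.

**Theorem 3.** *Assume A1, A2 and $u\ge4kn$.*

*(a) In either model, if A3 holds and $\mathrm{tol}\cdot ud/(k\log p)\to\infty$, then $P(s^*\subset s^{(\hat t)})\to1$.*

*(b) For the model constructed in Theorem 2 with $\varepsilon$ small enough, if $0<\mathrm{tol}\le k\log p/(3ud)$, then $P(s^*\subset s^{(\hat t)})\to0$.*

Since $k\log p/(ud)\to0$, any fixed tolerance is asymptotically safe. The danger lies in solving the optimization problem too accurately.

## 6. SUMMARY AND CONCLUSIONS

Under a restricted eigenvalue condition, the stopping time of IHT is a statistical tuning parameter. For the standardized linear model with A1, A2 and $u\ge4kn$, the worst-case number of safe iterations is asymptotically $t_n$, and the critical tolerance has order $k\log p/(ud)$.

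The example is a worst case. It has clusters of nearly collinear irrelevant features, and $q$ is a small multiple of $k$. We make no claim of failure on typical designs. The exact constant for logistic regression, and LASSO starts with $\lambda$ below the range in A2, remain open.

## APPENDIX: PROOFS

Three lemmas prepare for Theorem 1. The first is standard in the linear model. Bounds like its logistic part are known in work on minimax regret (e.g., Qian et al. (2024)).

**Lemma 1.** *Under A1, in either model, there is a deterministic $W=(1+o(1))k\log p$ such that, with probability tending to one, $\ell_n(\beta)-\ell_n(\beta^*)\le W$ whenever $\|\beta\|_0\le k$.*

*Proof.* There are at most $p^k/k!$ supports $s$ of size $k$. In the linear model, the gain on $s$ is at most half the squared norm of the projection of $\xi$ on the columns in $s\cup s^*$. Apply $P(\chi^2_{2k}\ge2k+2\sqrt{2kx}+2x)\le e^{-x}$ (Laurent and Massart (2000)) with $x=k\log p$.

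In the logistic model, $P_\beta(y)$ is the probability that the signs of $x_i^T\beta-U_i$ match $y$, for independent logistic variables $U_i$. Given the $U_i$, as $\beta$ ranges over vectors supported on $s$, the strict sign patterns correspond to cells cut out by $n$ hyperplanes in $\mathbb R^k$. There are at most $(n+1)^k$ of them. Hence

$$E\sup_{\|\beta\|_0\le k}e^{\ell_n(\beta)-\ell_n(\beta^*)}=\sum_y\sup_{\|\beta\|_0\le k}P_\beta(y)\le\frac{p^k(n+1)^k}{k!}.$$

Markov's inequality gives the claim with $W=k\log p+k\log(n+1)$. ∎

For $t\ge1$, put

$$\delta_t=\beta^{(t)}-\beta^*,\quad R_t=\|\delta_t\|,\quad E_t=\ell_n(\beta^{(t)})-\ell_n(\beta^*),\quad \Delta_t=\beta^{(t+1)}-\beta^{(t)}.$$

Let $\hat\Delta_t$ equal $u^{-1}S_n(\beta^{(t)})$ on $s^{(t)}$ and zero elsewhere. Set

$$M_t=u\min(\delta_t^T\Delta_t,\ \delta_t^T\hat\Delta_t),\qquad r^2=R_1^2+W/u.$$

Let $T\le\infty$ be the first $t\ge1$ with $R_t\ge d-3r$.

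**Lemma 2.** *Under the assumptions of Theorem 1, $r=o_p(d)$. Suppose that $r<d/7$ and that the event of Lemma 1 occurs. Then, for all $t\ge1$,*

$$E_{t+1}-E_t\ge\tfrac u2\|\hat\Delta_t\|^2+\tfrac12\big(u\|\Delta_t\|^2-\|X\Delta_t\|^2\big)\ge\tfrac u2\|\hat\Delta_t\|^2+\tfrac u4\|\Delta_t\|^2. \tag{3}$$

*For all finite $1\le t\le T$, we have $s^*\subset s^{(t)}$ and*

$$M_t\le\delta_t^TS_n(\beta^{(t)})\le E_t\le W,\qquad R_t^2\le9r^2+\frac2u\sum_{i=1}^{t-1}M_i. \tag{4}$$

*Proof.* Let $\tilde\beta=\beta^{(0)}+u^{-1}S_n(\beta^{(0)})$ and $J=s^{(1)}\cup s^*$. The vector $\beta^{(1)}$ is a best $k$-sparse approximation of $\tilde\beta$, and the LASSO satisfies $\|S_n(\beta^{(0)})\|_\infty\le n\lambda$. Therefore

$$R_1\le2\|(\tilde\beta-\beta^*)_J\|\le2\|\beta^{(0)}-\beta^*\|+2\sqrt{2k}\,n\lambda/u=o_p(d).$$

Also $W/u=O(n^{-1}\log p)=o(d^2)$. This proves the first claim.

The update maximizes $S_n(\beta^{(t)})^T\Delta-u\|\Delta\|^2/2$ over all $\Delta$ for which $\beta^{(t)}+\Delta$ is $k$-sparse. Comparison with $\hat\Delta_t$ shows that the maximum is at least $u\|\hat\Delta_t\|^2/2$. Since $b''\le1$, the first inequality in (3) follows. The second holds because

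$$\lambda_{\max}(X_s^TX_s)\le2kn\le u/2\quad\text{for }|s|\le2k. \tag{5}$$

As $R_1<d$, we have $s^*\subset s^{(1)}$, so $\beta^*-\delta_1$ is $k$-sparse. From

$$\ell_n(\beta^*+\delta_1)+\ell_n(\beta^*-\delta_1)\ge2\ell_n(\beta^*)-\|X\delta_1\|^2$$

we get $E_1\ge-W-uR_1^2/2$. Thus the increments of $E_t$ sum to at most $2ur^2$, and (3) gives $\|\Delta_t\|<3r$. For $t\le T$ it follows that $R_t<d$, and so $s^*\subset s^{(t)}$. In particular, $\delta_t$ is supported on $s^{(t)}$, and the first part of (4) follows from concavity.

Now let $t<T$. On $s^{(t)}\cap s^{(t+1)}$, the vectors $\Delta_t$ and $\hat\Delta_t$ agree. A coordinate $j\in s^{(t)}\setminus s^{(t+1)}$ is irrelevant, so $\Delta_{tj}=-\delta_{tj}$ and $\delta_{tj}(\Delta_{tj}-\hat\Delta_{tj})\le\hat\Delta_{tj}^2/4$. Hence

$$R_{t+1}^2-R_t^2\le\frac{2M_t}u+\tfrac12\|\hat\Delta_t\|^2+\|\Delta_t\|^2\le\frac{2M_t+4(E_{t+1}-E_t)}u.$$

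Summation completes (4). ∎

**Lemma 3.** *Let $h,Z_1>0$ and $0\le a_1\le\cdots\le a_T\le1$, with $T$ finite. Suppose that, for $t<T$,*

$$Z_{t+1}=Z_t+2hm_t,\qquad0\le m_t\le a_t(1-a_t),\qquad hm_t^2\le Z_t(1-a_t)(a_{t+1}-a_t).$$

*Then for every $\varepsilon\in(0,1/10)$ we have $Z_T\le(1+5\varepsilon)\kappa hT+C_\varepsilon(Z_1+h)$, where $C_\varepsilon$ depends only on $\varepsilon$.*

*Proof.* The function

$$\varphi(a)=-a^{-2}\log(1-a)=1/a+1/2+a/3+\cdots$$

is convex on $(0,1)$, and $a\varphi(a)$ is increasing. By (2), its minimum is $1/\kappa$, attained at $a_*$. Since $(a^2\varphi)'=1/(1-a)$ and $\varphi'(a_*)=0$, we have $\kappa=2a_*(1-a_*)$.

Put $\psi(a)=\varphi(\min\{a+\varepsilon,a_*\})$. This function is convex, nonincreasing and continuously differentiable on $[0,1]$, and $\psi\ge1/\kappa$. We claim that

$$2\psi(a)m+\psi'(a)\frac{m^2}{1-a}\le1+5\varepsilon\quad\text{for }a<1,\ 0\le m\le a(1-a). \tag{6}$$

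Suppose first that $c=a+\varepsilon\le a_*$, and write $m=(1-a)x$ with $0\le x\le c$. The function $2\varphi(c)x+\varphi'(c)x^2$ increases on $[0,c]$, because $\varphi(c)+c\varphi'(c)\ge0$. At $x=c$ it equals $1/(1-c)$. So the left side of (6) is at most $(1-a)/(1-c)\le1+4\varepsilon$. If instead $a+\varepsilon>a_*$, the left side is at most

$$2a(1-a)/\kappa\le2\{a_*(1-a_*)+\varepsilon\}/\kappa\le1+5\varepsilon.$$

Let $\Phi_t=\psi(a_t)Z_t$. If $m_t=0$, then $\Phi_{t+1}\le\Phi_t$. Otherwise $a_t<1$, and convexity gives

$$\begin{aligned}
\Phi_{t+1}-\Phi_t&\le2hm_t\psi(a_t)+\psi'(a_{t+1})(a_{t+1}-a_t)Z_t\\
&\le2hm_t\psi(a_t)+h\psi'(a_{t+1})\frac{m_t^2}{1-a_t}\\
&\le(1+5\varepsilon)h+h\{\psi'(a_{t+1})-\psi'(a_t)\}.
\end{aligned}$$

The last line uses (6) and $m_t^2/(1-a_t)\le1$. Summing, we obtain $Z_T/\kappa\le\psi(0)Z_1+(1+5\varepsilon)hT+h|\psi'(0)|$. ∎

### Proof of Theorem 1 (safe iterations)

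Work on the event of Lemma 2. There is nothing to prove if $T=\infty$, so suppose that $T$ is finite. By (4), $(d-3r)^2\le9r^2+2TW/u$. This proves (c).

In the linear model, put $N^2=2W$. For $t\le T$, every vector $\beta^*+c\delta_t$ is $k$-sparse. Maximizing its likelihood over $c$ gives $|\xi^TX\delta_t|\le N\|X\delta_t\|$, so

$$E_t\le N\|X\delta_t\|-\tfrac12\|X\delta_t\|^2.$$

Define the nondecreasing sequence $a_t\in[0,1]$ by $a_t-a_t^2/2=\max(E_t,0)/N^2$. Then

$$a_tN\le\|X\delta_t\|\le2N\quad\text{when }E_t\ge0. \tag{7}$$

For (b), if $E_T\le0$ then all earlier $M_i$ are nonpositive, and (4) gives $R_T\le3r$. If $E_T>0$, then (7) gives $R_T^2\le8W/(n\phi_n)=o(d^2)$. Both contradict the definition of $T$.

For (a), put

$$h=N^2/u\le2r^2,\qquad m_t=\max(M_t,0)/N^2,\qquad Z_t=25r^2+2h\sum_{i<t}m_i.$$

By (4), $R_t^2+8h\le Z_t$. We check the hypotheses of Lemma 3, which are trivial when $m_t=0$. If $m_t>0$, then $E_t>0$. The identity $\delta_t^TS_n(\beta^{(t)})=E_t-\|X\delta_t\|^2/2$ and (7) yield $m_t\le a_t(1-a_t)$.

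Next, work on the coordinates $J=s^{(t)}\cup s^{(t+1)}$ and let $Q=I-X_J^TX_J/u$. By (5), $Q^{-1}\preceq I+2X_J^TX_J/u$, so $\delta_t^TQ^{-1}\delta_t\le R_t^2+8h\le Z_t$. Two applications of the Cauchy–Schwarz inequality give

$$(M_t/u)^2\le Z_t\|\hat\Delta_t\|^2,\qquad(M_t/u)^2\le Z_t\,\Delta_t^TQ\Delta_t.$$

Inserting these in the first inequality of (3), we find

$$hm_t^2/Z_t\le(E_{t+1}-E_t)/N^2\le(1-a_t)(a_{t+1}-a_t).$$

Lemma 3 now gives, for any $\varepsilon'\in(0,1/10)$,

$$(d-3r)^2\le Z_T\le(1+5\varepsilon')\,2\kappa WT/u+27C_{\varepsilon'}r^2.$$

Since $r=o_p(d)$ and $\varepsilon'$ is arbitrary, $T\ge(1-\varepsilon)t_n$ with probability tending to one. ∎

### Proof of Theorem 2 (permanent loss of a feature)

Notation introduced here is local to the construction. We take $\varepsilon$ small and prove (b) with $1+O(\varepsilon)$ in place of $1+\varepsilon$, which suffices. The constant in $O(\varepsilon)$ is absolute. Other asymptotic symbols may depend on $\varepsilon$, but are uniform in $t$, in the feature index and in $u\ge kn$.

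Rescale by setting

$$A=X/\sqrt n,\quad\gamma=\sqrt n\beta,\quad B=\sqrt nd,\quad\Lambda=\sqrt n\lambda,\quad g=\sqrt{2\log p},\quad\eta=n/u\le1/k.$$

The update becomes $\gamma\mapsto H(\gamma+\eta A^T(y-A\gamma);k)$. We call $A_j^T(y-A\gamma)$ the score of feature $j$. By A2 and (2),

$$g=o(\Lambda),\qquad k\Lambda=o(B),\qquad B=O(\sqrt n),\qquad\eta t_n=B^2/(\kappa kg^2).$$

**Step 1: the design.** Put

$$k_C=\lfloor\varepsilon k\rfloor,\qquad q=\lfloor\varepsilon^2k_C/36\rfloor,\qquad k_D=k-q-k_C,\qquad\theta=\varepsilon^{-3/2}a_*g\sqrt k/B.$$

Note that $\sqrt k\,\theta\to0$ and $\theta\Lambda=o(g)$. Divide the irrelevant features into a set $\mathcal C$ of $k_C$ *companions*, and two sets of *decoys* and *fillers*, each of size at least $p/3$.

Split the observations into three blocks. The size of the first is a power of two in $(n/4,n/2]$, and the other two are as equal as possible. On the first block, take normalized Hadamard columns $e_1,\ldots,e_q,w$. On the second, take a normalized sign vector $z_j$ for each companion and decoy. On the third, take a normalized sign vector $f_j$ for each filler. By Hoeffding's inequality, the sign vectors can be chosen with all pairwise inner products $O(g/\sqrt n)=o(1/k)$. Any $2k$ of them then have Gram matrix $I+o(1)$ in operator norm.

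Define a unit vector $v\in\mathbb R^q$ by $v_1=\sqrt{1-\varepsilon^2}$ and $v_i=\varepsilon/\sqrt{q-1}$ for $i\ge2$. Let $e=\sum_iv_ie_i$. The columns are

$$A_j=\begin{cases}e_j&\text{for }j\in s^*,\\ \rho_Ce-c_Cw+\varepsilon\theta z_j&\text{for a companion},\\ \rho_De+c_Dw+\theta z_j&\text{for a decoy},\\ f_j&\text{for a filler}.\end{cases}$$

Here $\rho_C=1/(\varepsilon\sqrt{k_C})$, and $c_C,c_D=1-o(1)$ give the columns unit length. By continuity, we can choose $\rho_D=(1+o(1))\rho_Ck_C/k_D$ so that

$$k_D\rho_Dc_D=k_C\rho_Cc_C. \tag{8}$$

For a companion or decoy, write $A_j=\rho_je+c_jw+\theta_jz_j$.

Since $\rho_j\sqrt q\le1/6$, the entries of $X$ are bounded by 3. The signs of the $e_i$ are free, and Hoeffding's inequality provides a choice with $\max_i|x_i^T\beta^*|=O(d\sqrt{k\log n})$. This gives the last remark in Section 4.

The coordinates of $A\delta$ along $e_1,\ldots,e_q$ are $\delta_{s^*}+v\sum_j\rho_j\delta_j$. On the cone in T3′,

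$$\Big|\sum_j\rho_j\delta_j\Big|\le3\rho_C\sqrt q\,\|\delta_{s^*}\|\le\tfrac12\|\delta_{s^*}\|,$$

so T3′ holds with $\nu=1/4$. If $\|\delta\|_0\le2k$, the last two blocks give $\|\delta_{(s^*)^c}\|=O(\|A\delta\|/\theta)$. The first gives $\|\delta_{s^*}\|\le\|A\delta\|+O(\|\delta_{(s^*)^c}\|)$. This proves linear independence and $\phi_n\gtrsim\theta^2\asymp k\log p/(nd^2)$.

**Step 2: the noise and the first iteration.** With probability tending to one:

- all inner products of $\xi$ with the $z_j$ and $f_j$ are at most $g$ in absolute value, and these absolute values are distinct;
- its inner products with $e_1,\ldots,e_q,w$ and with $z_j$, $j\in\mathcal C$, are $o(g)$;
- the $k$ largest values of $z_j^T\xi$ among decoys, and of $f_j^T\xi$ among fillers, are $(1+o(1))g$.

The bounds in the first two items follow from a union bound and A1. For the third, split each set into $k$ groups of size at least $p/(4k)$. By the Sudakov–Fernique inequality, each group maximum has mean at least $(1-o(1))g$. By Gaussian concentration, all these maxima are within $2\sqrt{\log k}=o(g)$ of their means with probability tending to one. The rest of the proof is deterministic on this event.

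Let $\gamma_i^0=B+e_i^T\xi-\Lambda$ on $s^*$, with zeros elsewhere, and put $U_0=\Lambda\|v\|_1\asymp\sqrt k\Lambda$. At $\gamma^0$, relevant features have score $\Lambda$ and fillers have absolute score at most $g$. Companions and decoys have score

$$\rho_jU_0+c_jw^T\xi+\theta_jz_j^T\xi=\rho_jU_0+o(g),$$

where $\rho_jU_0\asymp\Lambda$ and $\rho_jU_0\le\Lambda/6$. The LASSO optimality conditions hold strictly off $s^*$, so $\gamma^0$ is the unique LASSO solution. Its error is $O(\sqrt k\Lambda)=o(B)$, which gives A3.

The same scores show that the first iteration selects $\mathcal S=s^*\cup\mathcal C\cup\mathcal D$, where $\mathcal D$ consists of the $k_D$ decoys with the largest $z_j^T\xi$.

**Step 3: gradient ascent on $\mathcal S$.** Consider the iteration without thresholding,

$$\gamma^{t+1}=\gamma^t+\eta A_{\mathcal S}^Tr_t,\qquad r_t=y-A_{\mathcal S}\gamma^t,\qquad t\ge0. \tag{9}$$

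Let $\Pi$ project on the span of $e_1,\ldots,e_q,w$ and $z_j$, $j\in\mathcal C\cup\mathcal D$. Since $\eta k\le1$, the residual norm does not increase. The residual changes only within this span, so

$$\|\Pi r_t\|\le\|\Pi r_0\|=O(\sqrt k\Lambda). \tag{10}$$

Let $\Theta=\mathrm{diag}(\theta_j)$, with $\theta_j=0$ on $s^*$. The second block in (10) gives $\|\Theta\gamma^t\|=O(\sqrt k\Lambda)$. The cross terms between different $z_j$ therefore contribute $O(gk\Lambda/\sqrt n)=o(g)$. Thus, for every companion and decoy,

$$z_j^Tr_t=z_j^T\xi-\theta_j\gamma_j^t+o(g), \tag{11}$$

where $\gamma_j^t=0$ off $\mathcal S$.

Let $\rho$ and $c$ be the vectors of the $\rho_j$ and $c_j$ on $\mathcal C\cup\mathcal D$. They are orthogonal by (8). Put $L=\|\rho\|^2=\varepsilon^{-2}(1+O(\varepsilon))$, and define three orthogonal vectors in $\mathbb R^{\mathcal S}$:

$$\alpha=(v,\rho),\qquad\omega=(0,c),\qquad h=(-v,\rho/L).$$

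We have $\|\alpha\|^2=1+L$ and $k\gtrsim\|\omega\|^2\gtrsim k$, with $\eta\|\omega\|^2\le1$. The score vector is

$$A_{\mathcal S}^Tr_t=U_t\alpha+V_t\omega+\pi_t+\zeta_t. \tag{12}$$

Here $U_t=e^Tr_t$ and $V_t=w^Tr_t$. The vector $\pi_t$ is the part of $(e_i^Tr_t)_{i\le q}$ orthogonal to $v$, and $\zeta_{tj}=\theta_jz_j^Tr_t$ on $\mathcal C\cup\mathcal D$; both are padded with zeros. Since $A_{\mathcal S}^Te=\alpha$ and $A_{\mathcal S}^Tw=\omega$,

$$\begin{aligned}U_{t+1}&=(1-\eta\|\alpha\|^2)U_t-\eta\alpha^T\zeta_t,\\ V_{t+1}&=(1-\eta\|\omega\|^2)V_t-\eta\omega^T\zeta_t,\\ \pi_{t+1}&=(1-\eta)\pi_t.\end{aligned} \tag{13}$$

Let $\tilde\gamma^t$ collect the deviations of $\gamma^t$ from its means within $\mathcal C$ and within $\mathcal D$. An orthogonal decomposition defines a scalar $\sigma_t$ by

$$\gamma^t-\gamma^0=\frac{U_0-U_t}{\|\alpha\|^2}\alpha+\frac{V_0-V_t}{\|\omega\|^2}\omega+(\pi_0-\pi_t)+\tilde\gamma^t+\sigma_th. \tag{14}$$

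We estimate these terms in turn. The vectors $\alpha$ and $\omega$ are constant within $\mathcal C$ and within $\mathcal D$. So (11), (12) and Step 2 give

$$\tilde\gamma_j^{t+1}=(1-\eta\theta_j^2)\tilde\gamma_j^t+o(\eta\theta g),\qquad\text{whence}\qquad\|\tilde\gamma^t\|_\infty=o(\theta g)\min(\eta t,\theta^{-2}). \tag{15}$$

Next, $\|h\|^2(\sigma_{t+1}-\sigma_t)=\eta h^T\zeta_t$. By (10), (11) and (14),

$$h^T\zeta_t=\theta gk_D\rho_D/L-\sigma_t\|\Theta h\|^2+o(\sqrt k\theta g)+O(\theta^2\sqrt k\Lambda).$$

Both errors are negligible beside the first term. Define

$$\mu=\|\Theta h\|^2/\|h\|^2,\qquad\bar\sigma=\theta gk_D\rho_D/(L\|\Theta h\|^2).$$

Then

$$\sigma_{t+1}-\sigma_t=\eta\mu\{(1+o(1))\bar\sigma-\sigma_t\},\qquad\sigma_t=(1+o(1))\bar\sigma\{1-(1-\eta\mu)^t\}. \tag{16}$$

We have $k_D\rho_D^2=\varepsilon^{-1}(1+O(\varepsilon))$, and so

$$\|\Theta h\|^2=\theta^2(k_D\rho_D^2+1)/L^2=\varepsilon^3\theta^2(1+O(\varepsilon)).$$

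The choice of $\theta$ therefore gives

$$\bar\sigma=(1+O(\varepsilon))B/a_*,\qquad\eta\mu t_n=(1+O(\varepsilon))x_*. \tag{17}$$

Equations (10) and (14)–(17) improve our earlier bound to $\|\Theta\gamma^t\|=O(\sqrt kg)$. By (11), $\|\zeta_t\|=O(\sqrt k\theta g)=o(g)$. Solving (13), we get

$$\begin{aligned}U_t&=(1-\eta\|\alpha\|^2)^tU_0+o(g)\min(\eta t,1),\\ V_t&=(1-\eta\|\omega\|^2)^tV_0+o(g/\sqrt k)\min(k\eta t,1),\end{aligned} \tag{18}$$

where $V_0=o(g)$. Substitution in (14) yields

$$\gamma_i^t=B-v_i\sigma_t+o(B),\qquad i\in s^*, \tag{19}$$

$$\gamma_j^t=(1+o(1))\Big[\rho_jU_0\frac{1-(1-\eta\|\alpha\|^2)^t}{\|\alpha\|^2}+\frac{\rho_j\sigma_t}L\Big],\qquad j\in\mathcal C\cup\mathcal D. \tag{20}$$

In (20), the two positive terms have orders $\Lambda\min(\eta t,1)$ and $\theta g\min(\eta t,\theta^{-2})$. The first absorbs the $\omega$ term and the error in $U_t$. The second absorbs $\tilde\gamma^t$.

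**Step 4: feature 1 leaves.** By (11) and (18), every feature outside $\mathcal S$ has absolute score at most $(1+o(1))\rho_DU_0$ along (9). By (19) and (20), every coefficient in $\mathcal S'=\mathcal S\setminus\{1\}$ is at least $(2-o(1))\eta\rho_DU_0$ for $t\ge2$. Here we used $v_i\to0$ for $i\ge2$. Thus IHT can depart from (9) only by replacing feature 1.

By (16), (17) and (19), $\gamma_1^t\ge B/4$ for $t\le t_n/2$, while $\gamma_1^t<0$ at some $t\le(1+O(\varepsilon))t_n$.

For $t\ge t_n/3$ we have $\eta t\gtrsim\theta^{-2}$. Since $k\Lambda/g=O(\theta^{-2})$, the geometric terms in (18) and $\|\pi_t\|$ are then $o(g/\sqrt k)$. Consequently,

$$\|A_{\mathcal S}^Tr_t\|=o(g)\quad\text{for }t\ge t_n/3, \tag{21}$$

and unselected decoys have score $o(g)$. The largest absolute score outside $\mathcal S$ now belongs to a filler $j_F$ and equals $g_F=(1+o(1))g$.

By (21), $\gamma_1^t$ passes through zero in steps of size $o(\eta g)$. It cannot jump over the interval $(-\eta g_F,\eta g_F)$. Hence IHT departs from (9) at a first time $t_0$ with $t_n/2<t_0\le(1+O(\varepsilon))t_n$. At that time it deletes the coefficient of feature 1, whose size is at most $\eta g_F$, and admits $j_F$.

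**Step 5: feature 1 never returns.** For $t\ge t_0$, let $\gamma^t$ and $r_t$ now refer to gradient ascent on $\mathcal S'\cup\{j_F\}$, started from the IHT iterate at $t_0$. We show that thresholding never alters this sequence.

The filler is orthogonal to the columns in $\mathcal S'$. For $t>t_0$, its coefficient has size

$$g_F\{1-(1-\eta)^{t-t_0+1}\}\ge(2-\eta)\eta g_F.$$

Other fillers have absolute score at most $(1+o(1))g_F$.

Deleting feature 1 changes $\|\Pi r_t\|$ by at most $\eta g_F$, and $\|A_{\mathcal S'}^Tr_t\|$ by at most $\eta g_F\sqrt L$. Neither norm increases afterwards. So, for all $t\ge t_0$,

$$\|\Pi r_t\|=O(\sqrt k\Lambda)=o(B),\qquad\|A_{\mathcal S'}^Tr_t\|=o(g). \tag{22}$$

In particular, (11) and the recursion in (15) remain valid, and $\|\tilde\gamma^t\|_\infty=o(g/\theta)$.

The components of $\Pi r_t$ along $e_1$ and $w$ give

$$v_1\sum_{j\in\mathcal C\cup\mathcal D}\rho_j\gamma_j^t=B+o(B),\qquad\sum_{j\in\mathcal C\cup\mathcal D}c_j\gamma_j^t=o(B).$$

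The vectors $\rho$ and $c$ form an orthogonal basis for the vectors that are constant on each of $\mathcal C$ and $\mathcal D$. Hence

$$\gamma_j^t=(1+o(1))\rho_jB/(v_1L)\asymp g/\theta,\qquad j\in\mathcal C\cup\mathcal D.$$

The components along $e_i$ give $\gamma_i^t=B+o(B)$ for $2\le i\le q$. All these coefficients are much larger than $\eta g_F$.

By (11), we again have $\|\zeta_t\|=o(g)$. The scores on $\mathcal C\cup\mathcal D$ are $U_t\rho+V_tc+\zeta_t$, so (22) and orthogonality give $U_t,V_t=o(g)$. Unselected decoys therefore have score $o(g)$. So does feature 1, because

$$v_1e_1^Tr_t=U_t-\sum_{i=2}^qv_ie_i^Tr_t=o(g).$$

Thus every outside candidate has size at most $(1+o(1))\eta g_F$, which is below every retained coefficient. The support stays at $\mathcal S'\cup\{j_F\}$, and IHT converges to the least squares fit on that set. This proves (b).

**Step 6: SIS and the exact SMLE.** The marginal statistic $A_j^Ty$ is $B+o(B)$ on $s^*$ and at most $B/6+o(B)$ in absolute value elsewhere. So SIS retains $s^*$.

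The SMLE maximizes $G(\gamma)=\|\xi\|^2-\|y-A\gamma\|^2$ over $k$-sparse $\gamma$. Taking the true coefficients, together with coefficient $g$ on the best $k-q$ fillers, gives $G\ge(k-q)g^2-o(kg^2)$.

Suppose that a maximizer $\gamma$ omits $l\ge1$ relevant features. Let $F$ be the first-block part of $A\gamma-X\beta^*$, and let $\Gamma=\sum_j\rho_j\gamma_j$, summed over all companions and decoys. Then

$$\|F\|^2=\sum_{i\le q}(\gamma_i-B+v_i\Gamma)^2+\Big(\sum_jc_j\gamma_j\Big)^2.$$

We bound $G$ blockwise, using Step 2 and the near orthogonality of the sign vectors. The first block contributes at most $o(kg^2)-\|F\|^2/2$. Each companion contributes at most $o(g^2)-\varepsilon^2\theta^2\gamma_j^2/2$. Each decoy or filler used contributes at most $(1+o(1))g^2$, and there are at most $k-q+l$ of them. Optimality therefore requires

$$\|F\|^2+\varepsilon^2\theta^2\|\gamma_{\mathcal C}\|^2\le2lg^2+o(kg^2). \tag{23}$$

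In particular, $\|F\|=o(B)$. Thus $v_i\Gamma=B+o(B)$ for each omitted $i$, and $\sum_jc_j\gamma_j=o(B)$. The latter relation expresses the sum of the decoy coefficients through the sum of the companion coefficients, giving $|\Gamma|\le O(\|\gamma_{\mathcal C}\|)+o(B)$. Hence

$$\theta^2\|\gamma_{\mathcal C}\|^2\gtrsim kg^2/v_i^2.$$

If some $i\ge2$ is omitted, this is at least of order $k^2g^2$, which contradicts (23). If only feature 1 is omitted, it is at least of order $kg^2$, while the right side of (23) is $o(kg^2)$. This proves (a). ∎

### Proof of Theorem 3 (critical tolerance)

(a) Work on the event of Lemma 2 and use its notation. By (3), the squared steps are summable, so $\hat t$ is finite. Suppose that $T\le\hat t$. For $1\le i\le T-2$, step $i$ raises the likelihood by at least $u\,\mathrm{tol}^2/4$. Hence at most $1+4W/(u\,\mathrm{tol}^2)$ indices $i<T$ have $E_i>0$. By (4),

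$$R_T^2\le11r^2+8W^2/(u\,\mathrm{tol})^2=o_p(d^2).$$

This contradicts the definition of $T$. So $\hat t<T$ with probability tending to one.

(b) Use the notation of the proof of Theorem 2. For $t+1<t_0$, equations (14), (16) and (17) give

$$\|\gamma^{t+1}-\gamma^t\|\ge\sigma_{t+1}-\sigma_t\ge(1-O(\varepsilon))\,a_*(1-a_*)\,\eta kg^2/B.$$

On the original scale, this bound is $(1-O(\varepsilon))\kappa k\log p/(ud)$. It exceeds the tolerance when $\varepsilon$ is small, since $\kappa>1/3$. Therefore $\hat t\ge t_0$, and $1\notin s^{(\hat t)}$. ∎
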